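# Federated Offline Reinforcement Learning with Shared Dynamics Takes Exactly $H$ Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hospitals that cannot pool their records can still learn a treatment policy together by exchanging summaries. When sites share only a component of the reward, one exchange is known to give the guarantee of a pooled analysis. We determine the communication needed when sites also share transition dynamics, in a linear Markov decision process with horizon $H$ and $N$ trajectories in total. With $H$ rounds, a number of bits logarithmic in $N$ suffices. With $H-1$ rounds, every protocol needs about $N$ bits, the cost of sending the data, even if the sites are identically distributed. If the pooled data are well explored, the cost with $R<H$ rounds is about $N^{1/R}$ bits, and it again becomes logarithmic at $R=H$. The upper and lower bounds match up to factors polynomial in the problem dimensions and $\log N$. The lower bounds place no restriction on the form of the messages or on computation.

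## 1 Introduction

A dynamic treatment regime (DTR) chooses a sequence of treatments as a patient's condition evolves, and offline reinforcement learning (RL) estimates such regimes from existing records. One hospital often sees too few patients, or too narrow a range of treatments, to do this alone. Several hospitals together may have enough data but be unable to pool them. They must then exchange summaries. Each exchange requires coordination among institutions, so both the number of rounds and the size of the messages matter.

Zhou et al. (2024) proposed the federated DTR algorithm (FDTR), which uses one round, and argued that further rounds bring no statistical gain in their model. That model gives the sites a common component in the reward, while each transition kernel is learned from a single site. Yet much of what hospitals hope to learn from one another is how a treatment changes a patient's condition, which is a transition effect.

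Sharing transitions creates a circularity. The summary needed from a site at step $h$ depends on the value function at step $h+1$, which depends on the other sites' data. Exchanging summaries backward in time resolves this in $H$ rounds. We ask whether any protocol can use fewer, and at what cost.

### 1.1 Overview of the Model and Results

We consider $K$ sites, each an episodic Markov decision process (MDP) with horizon $H$. At site $j$,

$$
\mathbb P_h^j(x'\mid x,a)=\langle\phi_0(x,a),\mu_h^0(x')\rangle+\langle\phi_1(x,a),\mu_h^j(x')\rangle, \tag{1}
$$

$$
\mathbb E[r_h^j\mid x,a]=\langle\phi_0(x,a),\theta_h^0\rangle+\langle\phi_1(x,a),\theta_h^j\rangle, \tag{2}
$$

where $\phi_0\in\mathbb R^{d_0}$ and $\phi_1\in\mathbb R^{d_1}$ are known feature maps and $d=d_0+d_1$. The model of Zhou et al. is the case $\mu_h^0=0$. The case $d_1=0$ is a linear MDP common to all sites.

Our benchmark is the suboptimality bound of pessimistic value iteration (PEVI; Jin et al., 2021) on the pooled data. The table gives the number of bits necessary and sufficient to attain it in the worst case.

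| Assumption on the pooled data | $1\le R\le H-1$ rounds | $R\ge H$ rounds |
|---|---|---|
| None | $\widetilde\Theta(N)$ | $\widetilde O(1)$ |
| Feature covariance at least $bI$ | $\widetilde\Theta(N^{1/R})$ | $\widetilde O(1)$ |

Tildes hide factors polynomial in $d$, $H$, $K$, $\log N$, the number of bits in a state, and, in the second row, $1/b$. In our hard instances all these quantities are polynomial in $H$ and $\log N$.

### 1.2 Related Work

For tabular MDPs, Woo et al. (2024) obtain a linear speedup in $\widetilde O(H)$ rounds when the sites jointly cover an optimal policy. For linear MDPs, Lan et al. (2026) exchange summary statistics backward in time and study the cost of local privacy. Liang et al. (2026) treat the online problem. These works do not show that their rounds are necessary.

Existing lower bounds address different obstacles. Salgia and Chi (2024) show that a number of rounds nearly proportional to the effective horizon is necessary, but only for algorithms that average local Q-learning iterates. In a tabular MDP, an unrestricted protocol can send transition counts in one round. Ziomek et al. (2022) give one-round bit lower bounds for value prediction, with thresholds that scale with the dimension and not with $N$. Shihab (2026) derives round lower bounds from the diameter of the communication network. In our setting every site hears every message.

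We use several ideas from elsewhere. The algorithm applies variance reduction for Bellman updates (Sidford et al., 2018; Wainwright, 2019). One lower bound chains together problems of the hide-and-seek type (Shamir, 2014) and controls a single link by a concentration argument in the spirit of Han et al. (2018). The other combines pointer chasing (Nisan and Wigderson, 1993; Yehudayoff, 2020) with the Fourier encoding that Li et al. (2021) used for one-message subspace sketches. Trade-offs of the form $N^{\Theta(1/R)}$ also occur in distributed linear programming (Assadi et al., 2019).

### 1.3 Our Contributions

Our main result is that exactly $H$ rounds are needed to attain the pooled guarantee with short messages (Theorem 2 and Corollary 1). Below $H$ rounds, the learned policy has constant suboptimality on instances that a pooled analysis solves. The loss in the proof is polynomial in $H$, so the result covers long horizons. To our knowledge, it is the first round lower bound for federated offline RL that holds for arbitrary protocols on a fully connected network.

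Our second result is the trade-off for well-explored data (Theorems 3 and 4). With $B$ bits and $R<H$ rounds, the error caused by limited communication is of order $B^{-R/2}$, up to the factors above inside the power. This lower bound uses a binary treatment and linear treatment-by-covariate features.

Section 2 specifies the model, Section 3 the algorithm, and Section 4 the results. Section 5 discusses their scope. All proofs are in the Supplementary Material.

## 2 Multi-site MDP Model with Shared Dynamics

We write $[K]=\{1,\dots,K\}$, $\|v\|_A=(v^\top Av)^{1/2}$, $t_+=\max\{t,0\}$ and $\min\{s,t\}^+=(\min\{s,t\})_+$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

The state space $\mathcal S$ and action space $\mathcal A$ are finite but may be very large. Rewards lie in $[0,1]$. With $\phi=(\phi_0,\phi_1)$, we normalize so that

$$
\|\phi(x,a)\|\le1,\qquad \|(\theta_h^0,\theta_h^j)\|\le2\sqrt d,\qquad \sum_x\|(\mu_h^0(x),\mu_h^j(x))\|\le2\sqrt d .
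$$

Site $j$ holds $n_j\ge1$ trajectories $(x_h^{j,\tau},a_h^{j,\tau},r_h^{j,\tau})_{h\in[H]}$ generated by its own Markov behavior policy. All $N=\sum_jn_j$ trajectories are independent.

Fix the site $k$ for which a policy is wanted. Let $\mathbb B_h$, $Q_h^*$, $V_h^*$ and $\pi^*$ be its Bellman operator, optimal value functions and optimal policy. Put $\operatorname{SubOpt}(\pi;x)=V_1^*(x)-V_1^\pi(x)$. By (1) and (2),

$$
\mathbb B_hV=\phi^\top w_h(V),\qquad w_h(V)=(\theta_h^0,\theta_h^k)+\sum_xV(x)\,(\mu_h^0(x),\mu_h^k(x)).
$$

Following Zhou et al., we project out the effects specific to the other sites. Let $\Phi_{0,h}^j$ and $\Phi_{1,h}^j$ be the design matrices of site $j$ at step $h$, and let $P_h^j$ be the projection onto the column space of $\Phi_{1,h}^j$. For $j\ne k$, let $\psi_h^{j,\tau}\in\mathbb R^d$ be row $\tau$ of $(I-P_h^j)\Phi_{0,h}^j$, padded with $d_1$ zeros. Let $\psi_h^{k,\tau}=\phi(x_h^{k,\tau},a_h^{k,\tau})$. In both cases $\sum_\tau\|\psi_h^{j,\tau}\|^2\le n_j$, and hence $\sum_\tau\|\psi_h^{j,\tau}\|\le n_j$.

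The summary statistics are

$$
\Lambda_h^j=\sum_\tau\psi_h^{j,\tau}(\psi_h^{j,\tau})^\top,\qquad S_h^j(V)=\sum_\tau\psi_h^{j,\tau}\{r_h^{j,\tau}+V(x_{h+1}^{j,\tau})\}.
$$

Set $\Lambda_h=\sum_j\Lambda_h^j$, $S_h=\sum_jS_h^j$ and $\Sigma_h=I+\Lambda_h$.

**Definition 1 (Protocol).** In each of $R$ rounds, all sites simultaneously post a message visible to everyone. A message may be any function of the sender's data, earlier messages, and public or private randomness. Site $k$ then outputs a policy $\widehat\pi$ from the transcript and its own data. The protocol uses $B$ bits if, for each value of the randomness, the whole transcript takes at most $2^B$ values.

A coordinating server without data of its own adds nothing, since each site can compute its replies.

For a confidence parameter $\xi\in(0,1/2)$, put $\zeta=\log(2dHN/\xi)$ and $\alpha=c_0dH\sqrt\zeta$, with $c_0$ a large absolute constant. The *pooled guarantee* is

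$$
\operatorname{SubOpt}(\widehat\pi;x)\le2\alpha\sum_{h=1}^H\mathbb E_{\pi^*}\big[\|\phi(x_h,a_h)\|_{\Sigma_h^{-1}}\mid x_1=x\big]\quad\text{for all }x. \tag{3}
$$

When $\mu_h^0=0$, this is the bound that Zhou et al. (2024, Theorem 2) obtain in one round. When $d_1=0$, it is the bound of Jin et al. (2021, Theorem 4.4) for the pooled data.

## 3 Iterated Federated Dynamic Treatment Regime Algorithm

In each round, the sites evaluate their summary statistics at the previous value functions. A small sketch, posted once, corrects for the change in these functions during the next backward pass.

To build a sketch of size $m\ge1$ at step $h$, site $j$ makes $m_j=\lceil mn_j/N\rceil$ independent draws $(v_i^j,x_i^j)$. A draw equals $(\psi_h^{j,\tau}/\|\psi_h^{j,\tau}\|,\,x_{h+1}^{j,\tau})$ with probability $\|\psi_h^{j,\tau}\|/n_j$. With the remaining probability, it has $v_i^j=0$ and an arbitrary state. Define

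$$
\widehat S_h(f)=\sum_j\frac{n_j}{m_j}\sum_{i=1}^{m_j}v_i^jf(x_i^j).
$$

If $m=0$, no sketch is sent and $\widehat S_h=0$.

> **Algorithm 1 (Iterated FDTR with $R$ rounds and sketch size $m$).**
>
> 1. Set $V_h^0=0$ for all $h$, and $V_{H+1}^t=0$ for all $t$.
> 2. As part of round 1, each site posts its matrices $\Lambda_h^j$, rounded to multiples of $1/(Kd)$. It also posts its sketches, with the $v_i^j$ rounded to multiples of $1/N$. Let $\widehat\Sigma_h$ be $2I$ plus the sum of the rounded matrices.
> 3. In round $t=1,\dots,R$, each site posts $S_h^j(V_{h+1}^{t-1})$ for $h\in[H]$, rounded to multiples of $1/K$.
> 4. After round $t$, everyone computes the following from the posted values, for $h=H,\dots,1$:
>    - $u_h^t$, the vector $S_h(V_{h+1}^{t-1})+\widehat S_h(V_{h+1}^t-V_{h+1}^{t-1})$ rounded to $\mathbb Z^d$;
>    - $Q_h^t=\min\{\phi^\top\widehat\Sigma_h^{-1}u_h^t-\alpha\|\phi\|_{\widehat\Sigma_h^{-1}},\,H-h+1\}^+$;
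>    - $V_h^t=\max_aQ_h^t(\cdot,a)$.
> 5. Output the policy $\widehat\pi$ that is greedy for $Q^R$.

**Remark 1.** With $m=0$, only summary statistics are posted. With $m>0$, the sketch contains sampled next states. Lemma S3 gives a replacement that posts no sampled records, at a polynomial cost in bits and without computational efficiency. Neither version carries a formal privacy guarantee.

## 4 Theoretical Analysis

We begin with the upper bound for $H$ rounds, which is a quantized form of the familiar backward exchange.

**Theorem 1 ($H$ rounds suffice).** With $R=H$ and $m=0$, Algorithm 1 satisfies (3) with probability at least $1-\xi$. It can be run with $O(Kd^2H\zeta)$ bits.

The next theorem shows that no round can be removed.

**Theorem 2 ($H-1$ rounds do not suffice).** Let $H\ge2$, $K,n\ge1$ and $d\ge CH^2\log(2n)$. There is a finite family of linear MDPs with $d_1=0$ and $|\mathcal S|+|\mathcal A|=O(n^2+d)$, having a common feature map, behavior policy and initial state $x_1$, with the following properties when every site holds $n$ trajectories.

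(i) For every member of the family, with probability at least $1-Hde^{-N/(8d)}$, the right side of (3) is at most
$$C\alpha H^2\sqrt{d\log(KH)/K}.$$

(ii) Every protocol with at most $H-1$ rounds and $1\le B\le cn/(KH)^2$ bits has, on some member of the family,
$$\mathbb P\{\operatorname{SubOpt}(\widehat\pi;x_1)\ge1/12\}\ge2/3 .$$

**Corollary 1 (Sharp threshold).** Let $\xi=1/10$, $H\ge2$ and $n\ge(2H)^C$. There are $d$ and $K$, both polynomial in $H$ and $\log n$, with the following property. Any protocol that uses at most $H-1$ rounds and satisfies (3) with probability $9/10$ on every member of the family must use at least

$$
\frac{cN}{K^3H^2}=\frac{N}{\operatorname{poly}(H,\log N)}
$$

bits. With $H$ rounds, $\operatorname{poly}(H,\log N)$ bits suffice. The conclusion persists if the right side of (3) is multiplied by any fixed polynomial in $d$, $H$ and $\log N$.

The whole dataset in this family occupies $O(NH\log N)$ bits. Thus $H-1$ rounds save at most a polynomial in $H$ and $\log N$ over sending everything at once.

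In the construction, each step has one good treatment. Its trace in the data is too faint for one site to detect, but the sites can detect it together if they know which outcome to measure. The relevant outcome at step $h$ is whether the patient will respond to the good treatment at step $h+1$. Each round therefore reveals only one more step.

**Remark 2.** The behavior policy in Theorem 2 has feature covariance at least $I/C^*$, where $C^*=O(dH^2n\log(KH))$. In particular, its single-policy concentrability in the feature space is at most $C^*$. Consider a protocol that finds an $\epsilon$-optimal policy whenever $N\ge\widetilde O(\operatorname{poly}(d,H)\,C^*/\epsilon^2)$, with only logarithms hidden. This is the linear-MDP analogue of the guarantee of Woo et al. (2024). Theorem 2 shows that such a protocol needs $H$ rounds unless its communication is nearly linear in $C^*$.

### 4.1 Well-Explored Datasets

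When the pooled design is well conditioned, bits can be traded for rounds. No individual site needs to be well explored.

**Theorem 3 (Suboptimality after $R$ rounds).** Let $R,m\ge1$ and $\lambda>0$. For a suitable absolute constant $c_1$, suppose that

$$
\rho:=c_1dH\frac N\lambda\sqrt{\frac\zeta m}\le\frac1{32}.
$$

With probability at least $1-\xi$, if $\Sigma_h\succeq\lambda I$ for all $h$, then Algorithm 1 satisfies

$$
\operatorname{SubOpt}(\widehat\pi;x)\le\frac{5\alpha H}{\sqrt\lambda}+2H\rho^R\quad\text{for all }x .
$$

If also $\rho^R\le\lambda^{-1/2}$, it satisfies (3) on the same event. The algorithm uses $O\{KHd(d+R)\zeta+(m+K)H(d\zeta+\log|\mathcal S|)\}$ bits.

**Theorem 4 (Matching lower bound).** Let $1\le R\le H-1$, $K\ge2$, $B\ge1$ and $d\ge C\log(2RB)$. Let the sites have equal, arbitrarily large sample sizes, and take

$$
\mathcal S=\{\pm1\}^{d-1},\qquad\mathcal A=\{0,1\},\qquad\phi(x,a)=\tfrac1{\sqrt2}\big(1,\ ax/\sqrt{d-1}\big),
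$$

with uniform initial state. There are behavior policies and a finite family of linear MDPs, with $d_1=0$ and pooled feature covariance at least $I/(6d)$ at every step, such that the following holds. Every protocol with $R$ rounds and $B$ bits has, on some member of the family,

$$
\mathbb E_{x_1}\operatorname{SubOpt}(\widehat\pi;x_1)\ge\big\{CR^3B\log^7(2RB)\big\}^{-R/2}
$$

with probability at least $1/4$.

**Corollary 2 (Rounds versus bits).** Suppose that $d_1=0$, that $N^{-1}\mathbb E\Lambda_h\succeq bI$ for all $h$, and that $N\ge8b^{-1}\log(dH/\xi)$.

(i) With $m=\lceil C(dH/b)^2\zeta N^{1/R}\rceil$, Algorithm 1 satisfies (3) in $R$ rounds with probability at least $1-2\xi$.

(ii) Let $\xi=1/10$, $b=1/(6d)$, $d\ge C\log(2HN)$ and $R<H$, with $K\ge2$ sites of equal size. Any $R$-round protocol that satisfies (3) with probability $9/10$ on all such instances uses at least

$$
\frac{c}{R^3\log^7(2HN)}\left(\frac N{\alpha^2H^2d}\right)^{1/R}\quad\text{bits}.
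$$

In particular, for a two-stage regime with a binary treatment, a one-round protocol needs a number of bits nearly linear in $N$, even under good pooled coverage.

**Remark 3.** When $\mu_h^0=0$, the conditional mean of $S_h^j(V)$ given the design does not depend on $V$ for $j\ne k$. The other sites then need not know the value function of site $k$. This is why one round suffices in the model of Zhou et al.

## 5 Discussion

Sharing transition effects changes the communication cost of federated offline RL. The pooled guarantee takes exactly $H$ rounds unless the messages are nearly as long as the data. Good pooled coverage lowers the cost of $R<H$ rounds to about $N^{1/R}$ bits.

We have not optimized the polynomial factors, and both lower bounds let $d$ grow at least logarithmically in $N$. Theorem 2 uses polynomially many actions and a concentrability coefficient that grows with $n$. The exact trade-offs at fixed dimension, and under bounded single-policy concentrability without uniform coverage, remain open.

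## References

Assadi, S., N. Karpov, and Q. Zhang (2019). Distributed and streaming linear programming in low dimensions. arXiv:1903.05617.

Han, Y., A. Özgür, and T. Weissman (2018). Geometric lower bounds for distributed parameter estimation under communication constraints. *COLT*.

Hardt, M. and G. Rothblum (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.

Jin, Y., Z. Yang, and Z. Wang (2021). Is pessimism provably efficient for offline RL? *ICML*.

Lan, H., N. Yang, Y. Li, and D. Yuan (2026). Effective participation under local privacy in federated offline reinforcement learning. arXiv:2612.08804.

Li, Y., R. Wang, and D. Woodruff (2021). Tight bounds for the subspace sketch problem with applications. *SIAM Journal on Computing*. arXiv:1904.05543.

Liang, Z., H. Zhang, and L. Xue (2026). Provably efficient federated reinforcement learning with linear function approximation and logarithmic communication cost. arXiv:2609.00193.

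Nisan, N. and A. Wigderson (1993). Rounds in communication complexity revisited. *SIAM Journal on Computing* 22.

Salgia, S. and Y. Chi (2024). The sample-communication complexity trade-off in federated Q-learning. arXiv:2408.16981.

Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*.

Shihab, I. F. (2026). Locality, not spectral mixing, governs direct propagation in distributed offline dynamic programming. arXiv:2604.18615.

Sidford, A., M. Wang, X. Wu, L. Yang, and Y. Ye (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wainwright, M. (2019). Variance-reduced Q-learning is minimax optimal. arXiv:1906.04697.

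Woo, J., L. Shi, G. Joshi, and Y. Chi (2024). Federated offline reinforcement learning: Collaborative single-policy coverage suffices. arXiv:2402.05876.

Yehudayoff, A. (2020). Pointer chasing via triangular discrimination. *Combinatorics, Probability and Computing* 29.

Zhou, D., Y. Zhang, A. Sonabend-W, Z. Wang, J. Lu, and T. Cai (2024). Federated offline reinforcement learning. *Journal of the American Statistical Association* 119(548), 3152–3163. arXiv:2206.05581.

Ziomek, J., J. Wang, and Y. Yang (2022). Settling the communication complexity for distributed offline reinforcement learning. arXiv:2202.04862.

---

# Supplementary Material

Facts A–C and Lemmas S1–S3 are stated in Section S6.

## S1 Proof of Theorem 1

Rounding changes $\Lambda_h$ by at most $1$ in operator norm. Hence $\widehat\Sigma_h\succeq\Sigma_h\succeq I$ and $\|\widehat\Sigma_h-\Lambda_h\|_{\rm op}\le3$.

Each $V_h^t$ with $t\ge1$ and $h\le H$ is determined by $h$, an integer vector with entries bounded by $4dHN$, and a matrix with entries in $(Kd)^{-1}\mathbb Z\cap[-N-3,N+3]$. All iterates therefore belong to a fixed class $\mathcal V\ni0$ of $[0,H]$-valued functions with $\log|\mathcal V|\le Cd^2\zeta$.

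For $V\in\mathcal V$, let $\epsilon_h^{j,\tau}(V)$ be $r_h^{j,\tau}+V(x_{h+1}^{j,\tau})$ minus its conditional mean given $(x_h^{j,\tau},a_h^{j,\tau})$. Since $(I-P_h^j)\Phi_{1,h}^j=0$ and $I-P_h^j$ is a projection,

$$
S_h(V)=\Lambda_hw_h(V)+\sum_{j,\tau}\psi_h^{j,\tau}\epsilon_h^{j,\tau}(V).
$$

Given all state-action pairs at step $h$, the errors are independent, centered and bounded by $H+1$. Also $\sum_{j,\tau}(v^\top\Sigma_h^{-1/2}\psi_h^{j,\tau})^2\le1$ for every unit vector $v$. Apply Hoeffding's inequality on a $1/2$-net of the sphere and take a union bound over $h$ and $V$. With probability at least $1-\xi/2$, the error sum has $\Sigma_h^{-1}$-norm at most $CdH\sqrt\zeta$ for all $h$ and $V$.

We have $\|(\Lambda_h-\widehat\Sigma_h)w_h(V)\|\le CH\sqrt d$. All the roundings in $u_h^t$ together also contribute at most $CH\sqrt d$. Define the error of the unrounded sketch by

$$
e_h^t=\widehat S_h(V_{h+1}^t-V_{h+1}^{t-1})-\{S_h(V_{h+1}^t)-S_h(V_{h+1}^{t-1})\}.
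$$

For $c_0$ large, the Cauchy–Schwarz inequality gives, at every state-action pair,

$$
\big|\phi^\top\widehat\Sigma_h^{-1}u_h^t-\mathbb B_hV_{h+1}^t\big|\le\big(\alpha/2+\|e_h^t\|_{\widehat\Sigma_h^{-1}}\big)\|\phi\|_{\widehat\Sigma_h^{-1}}. \tag{S1}
$$

Suppose that $\|e_h^R\|_{\widehat\Sigma_h^{-1}}\le\alpha/2$ for all $h$. Because $\mathbb B_hV_{h+1}^R\in[0,H-h+1]$, (S1) implies

$$
0\le\mathbb B_hV_{h+1}^R-Q_h^R\le2\alpha\|\phi\|_{\Sigma_h^{-1}},
$$

and Fact A yields (3).

Finally, backward induction on $h$ shows that $V_h^t$ is the same for all $t\ge H-h+1$. Indeed, for these $t$, both $V_{h+1}^t$ and $V_{h+1}^{t-1}$ have reached their final value. Thus $e_h^H=0$ for all $h$, and (3) holds. The final $Q_h^H$ uses only the step-$h$ statistics of round $H-h+1$. Omitting the others leaves $O(Kd^2H\zeta)$ bits. ∎

## S2 Proof of Theorem 2

**Step 1: the MDPs.** Choose $M=2^q$ with $64n^2\le M<128n^2$. Put

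$$
p=d-2,\qquad\kappa=\frac1{10H},\qquad\vartheta=\{C_0H^2n\log(KH)\}^{-1/2},
$$

where $C_0$ is a large absolute constant. Since $p>4\kappa^{-2}\log M$, Hoeffding's inequality and a union bound give codewords $\mathbf c(z)\in\{\pm1\}^p$, $z\in\mathbb F_2^q$, such that $|\langle\mathbf c(z),\mathbf c(z')\rangle|\le\kappa p$ for $z\ne z'$. Let $\nu(z)=(1,\mathbf c(z))$, with coordinates indexed by $0,\dots,p$.

A state is a pair $x=(y,s)\in\mathbb F_2^q\times\{\pm1\}$. Write $\chi_z(x)=s(-1)^{\langle y,z\rangle}$ and let $x_1=(0,1)$. The features are $\phi=(1,v)/\sqrt3$, where $v=v(x,a)\in\mathbb R^{p+1}$ is defined for two kinds of action.

- A *treatment* $a\in\mathbb F_2^q$ has $v=(1+2\kappa)^{-1}\big(-1,\ \mathbf 1\{\chi_a(x)=1\}\,2\mathbf c(a)/p\big)$.
- The $2(p+1)$ *probes* have $v=\pm\vartheta\mathbf e_l$ for $0\le l\le p$, in every state.

The family is indexed by $Z=(z_0,\dots,z_{H-1})\in(\mathbb F_2^q)^H$. Put $\omega_h(x,a)=\langle v(x,a),\nu(z_{H-h})\rangle\in[-1,1]$. For $h<H$, let

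$$
\mathbb P_h(x'\mid x,a)=\frac{1+\omega_h(x,a)\chi_{z_{H-h-1}}(x')}{2M}.
$$

The terminal state is fixed. Every step gives the reward $(1-v_0)/4$. Step $H$ gives an additional $(1+s)/8$, where $s$ is a random sign with mean $\omega_H(x,a)$. This is a linear MDP with $\|\phi\|\le1$, $\|\theta_h^0\|\le\sqrt d$ and $\sum_x\|\mu_h^0(x)\|\le\sqrt{3d}$.

**Step 2: the value of the first decision.** For constants $b_h$,

$$
Q_h^*(x,a)=b_h+(1-v_0)/4+\Delta_h\omega_h(x,a).
$$

Here $\Delta_H=1/8$, and $\Delta_{h-1}$ is the uniform average of $\chi_{z_{H-h}}V_h^*$.

Suppose that $0\le\Delta_h\le1/8$. The value of a probe minus that of any treatment is at most $(\vartheta-5/6)/4+(1+\vartheta)/8<0$, so probes are never optimal. Among treatments, $\omega_h=1/(1+2\kappa)$ if $a=z_{H-h}$ and $\chi_a(x)=1$. In every other case $-1\le\omega_h\le(2\kappa-1)/(1+2\kappa)$. The two cases differ by at least $2(1-3\kappa)$ and at most $2$. Half the states have $\chi_{z_{H-h}}=1$, so

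$$
(1-3\kappa)\Delta_h\le\Delta_{h-1}\le\Delta_h .
$$

By induction this holds at all steps. At $x_1$, every $\chi_a$ equals $1$, so any first action other than $z_{H-1}$ loses at least $(1-3\kappa)^H/4\ge1/6$. Therefore

$$
\operatorname{SubOpt}(\pi;x_1)\ge\tfrac16\{1-\pi_1(z_{H-1}\mid x_1)\}. \tag{S2}
$$

**Step 3: the data.** The behavior policy chooses a uniform probe at every step. Its feature covariance is $\operatorname{diag}\{1,\vartheta^2I/(p+1)\}/3$, and each whitened feature has squared norm $d$. By Fact B, $\Sigma_h\succeq N\vartheta^2I/(6d)$ for all $h$ with probability at least $1-Hde^{-N/(8d)}$. This proves (i).

For $0\le i\le H-1$, let *layer* $i$ of site $j$ be $D_{j,i}=(a_\tau,y_\tau,s_\tau)_{\tau\le n}$, the probes and next states at step $H-i$. In layer $0$, take $s_\tau$ to be the reward sign and $y_\tau$ an independent uniform dummy. The site's dataset is a function of $D_j=(D_{j,i})_i$.

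Given $Z$, all layers at all sites are independent. With respect to the uniform law $\mathsf U$, layer $D_{j,i}$ has density

$$
L_{j,i}=\prod_{\tau=1}^n\{1+\vartheta\,g(a_\tau,z_i)\chi_{z_{i-1}}(y_\tau,s_\tau)\}=(1-\vartheta^2)^{n/2}e^{\beta G_{j,i}}.
$$

Here $z_{-1}=0$, $g(a,z)=\langle v,\nu(z)\rangle/\vartheta\in\{\pm1\}$, $\beta=\operatorname{artanh}\vartheta\le2\vartheta$, and $G_{j,i}=\sum_\tau g(a_\tau,z_i)\chi_{z_{i-1}}(y_\tau,s_\tau)$.

Under the true law, $G_{j,i}$ is a sum of $n$ independent signs with mean $\vartheta$. As $\beta\vartheta n\le1/(20H)$, Hoeffding's inequality gives

$$
\mathbb P\{\beta G_{j,i}>1/(10H)\}\le p_0:=(KH)^{-C_0/3200}. \tag{S3}
$$

Let $\mathcal E_j$ be the event that $L_{j,i}\le e^{1/(10H)}$ for all $i$, and let $\mathcal E=\bigcap_j\mathcal E_j$. Then $\mathbb P(\mathcal E^c)\le KHp_0$.

**Step 4: change of measure.** Draw $Z$ uniformly and let $\widehat z$ be a draw from $\widehat\pi_1(\cdot\mid x_1)$. We will show that $\mathbb P(\widehat z=z_{H-1})\le1/6$. By fixing all auxiliary randomness and adding empty rounds, we may assume that the protocol and $\widehat z$ are deterministic and that there are exactly $H-1$ rounds.

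Let $\Pi_t$ be the transcript after $t$ rounds. The inputs that produce a given transcript form a product set $\prod_jA_j(\Pi_t)$. Here $A_j(\Pi_t)$ consists of the inputs on which site $j$ would have sent its recorded messages. It depends only on $\Pi_{t-1}$ and on the message of site $j$ in round $t$.

Let $\mathsf P_t$ be the joint law of $Z$ and the data under which layers $i<t$ have their true densities and layers $i\ge t$ are uniform. Write $\mathsf E_t$ for its expectation. The true law is $\mathbb P=\mathsf P_H$. Under $\mathsf P_t$, the variables $z_t,\dots,z_{H-1}$ are independent of the data and of the earlier $z_i$. Define

$$
W_t=\big(Z,\ (D_{j,i})_{j\in[K],\,i<t},\ \Pi_t\big),\qquad Y_{j,t}=\mathsf E_t\Big[\prod_{i\ge t}L_{j,i}\ \Big|\ W_t\Big].
$$

Under $\mathsf P_t$, and also under $\mathsf P_{t-1}$, the blocks $(D_{j,i})_{i\ge t}$ are conditionally independent across $j$ given $W_t$. Each is uniform on the section of $A_j(\Pi_t)$ determined by the lower layers. This has three consequences.

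1. The definition of $Y_{j,t}$ is unchanged if $\mathsf E_t$ is replaced by $\mathsf E_{t-1}$.
2. The variable $Y_{j,t}$ is a function of $(W_{t-1},D_j)$.
3. The density of $\mathbb P$ with respect to $\mathsf P_t$ on $\sigma(W_t,D_j)$ is $\prod_{i\ge t}L_{j,i}\prod_{j'\ne j}Y_{j',t}$.

Let $\mathcal G_t=\{\sum_j|Y_{j,t}-1|\le1/10\}$. Since $Y_{j,0}=1$, the event $\mathcal G_0$ always holds. On $\mathcal G_t\cap\mathcal E_j$, the density in item 3 is at most $e^{1/5}<2$. Hence, for every nonnegative function $F$ of $(W_t,D_j)$,

$$
\mathbb E[F\,\mathbf 1_{\mathcal G_t\cap\mathcal E_j}]\le2\,\mathsf E_tF. \tag{S4}
$$

**Step 5: one layer per round.** Put $\varepsilon=C\vartheta\sqrt B+2p_0$. We claim that for $1\le t\le H-1$,

$$
\mathsf E_{t-1}|Y_{j,t}-1|\le H\varepsilon. \tag{S5}
$$

Use the telescoping identity

$$
\prod_{i\ge t}L_{j,i}-1=\sum_{i\ge t}(L_{j,i}-1)\prod_{i'>i}L_{j,i'}.
$$

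For $i\ge t$, let $\mathcal F_i\supseteq\sigma(W_t)$ be generated by $Z$, $\Pi_t$, and all data except $D_{j,i}$. Item 1 and Jensen's inequality give

$$
\mathsf E_{t-1}|Y_{j,t}-1|\le\sum_{i\ge t}\mathsf E_{t-1}\Big[\big|\mathsf E_{t-1}[L_{j,i}\mid\mathcal F_i]-1\big|\prod_{i'>i}L_{j,i'}\Big].
$$

In term $i$, fix all data other than $D_{j,i}$ and all coordinates of $Z$ other than $z_{i-1}$. The product over $i'>i$ is then constant. Since $i-1\ge t-1$, the two remaining variables are independent and uniform under $\mathsf P_{t-1}$. The transcript is now a function of $D_{j,i}$ alone, with at most $2^B$ values. By (S3) and Lemma S1, the absolute value has average at most $\varepsilon$. The product has mean one, which proves (S5).

By item 2, we may apply (S4) at time $t-1$ to $F=|Y_{j,t}-1|$. Markov's inequality then gives

$$
\mathbb P(\mathcal G_t^c\cap\mathcal G_{t-1}\cap\mathcal E)\le10\sum_j\mathbb E\big[|Y_{j,t}-1|\,\mathbf 1_{\mathcal G_{t-1}\cap\mathcal E_j}\big]\le20KH\varepsilon .
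$$

Summing over $t$ yields $\mathbb P(\mathcal G_{H-1}^c\cap\mathcal E)\le20KH^2\varepsilon$.

The guess $\widehat z$ is a function of $(\Pi_{H-1},D_k)$, so it is independent of $z_{H-1}$ under $\mathsf P_{H-1}$. One more use of (S4) gives

$$
\begin{aligned}
\mathbb P(\widehat z=z_{H-1})&\le KHp_0+20KH^2\varepsilon+2/M\\
&\le41KH^2p_0+CKH\sqrt{B/n}+1/32 .
\end{aligned}
$$

For $C_0$ large and $c$ small, this is at most $1/6$. By Markov's inequality, $\widehat\pi_1(z_{H-1}\mid x_1)\le1/2$ with probability at least $2/3$. The same then holds for some fixed $Z$, and (S2) proves (ii). ∎

## S3 Proof of Theorem 3

Condition on the data and let $f=V-V'$ with $V,V'\in\mathcal V$. The unrounded $\widehat S_h(f)$ has mean $S_h(V)-S_h(V')$. It is a sum of independent vectors whose squared norm bounds add to

$$
\sum_j\frac{n_j^2}{m_j}\|f\|_\infty^2\le\frac{N^2}m\|f\|_\infty^2 .
$$

By Hoeffding's inequality, a net and a union bound, with probability at least $1-\xi/2$,

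$$
\|\widehat S_h(V-V')-S_h(V)+S_h(V')\|\le CNd\sqrt{\zeta/m}\,\|V-V'\|_\infty \tag{S6}
$$

for all $h$ and all $V,V'\in\mathcal V$. Work on this event and that of (S1), and suppose that $\Sigma_h\succeq\lambda I$. Put

$$
\eta=\frac\rho{2H},\quad \delta=\frac{2\alpha}{\sqrt\lambda},\quad E_t=\max_h\|V_h^t-V_h^*\|_\infty,\quad J_t=E_t+E_{t-1}.
$$

For a suitable $c_1$, (S6) gives $\|e_h^t\|_{\widehat\Sigma_h^{-1}}\le\sqrt\lambda\,\eta J_t$. Clipping cannot increase the distance to $\mathbb B_hV_{h+1}^t$, so (S1) implies

$$
\|Q_h^t-\mathbb B_hV_{h+1}^t\|_\infty\le\delta+\eta J_t .
$$

The true Bellman operator is nonexpansive in the supremum norm. Summing over steps gives $E_t\le H\delta+(\rho/2)(E_t+E_{t-1})$, and hence $E_t\le2H\delta+\rho E_{t-1}$. Since $E_0\le H$,

$$
E_t\le4H\delta+H\rho^t,\qquad\eta J_R\le4\rho\delta+\rho^R .
$$

By Fact A, the suboptimality is at most $2H(\delta+4\rho\delta+\rho^R)\le5\alpha H/\sqrt\lambda+2H\rho^R$.

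If $\rho^R\le\lambda^{-1/2}$, then $\|e_h^R\|_{\widehat\Sigma_h^{-1}}\le8\rho\alpha+1\le\alpha/2$, and (3) follows as in Section S1. For the bit count, each posted number takes $O(\zeta)$ bits, and there are at most $m+K$ draws per step. ∎

## S4 Proof of Theorem 4

**Step 1: a Fourier identity.** Let $q$ be the smallest positive integer with $q\equiv2\pmod4$ and $2^q/q\ge26R^3B$. Put $M=2^q$. Then $q\le C\log(2RB)$ and, by minimality, $M\le416R^3Bq$.

Label $2q$ of the coordinates of $x$ by $[q]\times\{0,1\}$. For $z\in\{0,1\}^q$, define

$$
g_z(x)=\sum_{l=1}^qx_{l,z_l},\qquad\chi_z(x)=\prod_{l=1}^qx_{l,z_l}.
$$

For uniform $x$ and $\sigma\in\{\pm1\}$, we claim that

$$
\mathbb E[\chi_{z'}(\sigma g_z)_+]=a_q\mathbf 1\{z'=z\},\qquad a_q=\frac1{2^{q-1}}\binom{q-2}{q/2-1}\ge\frac1{3\sqrt q}. \tag{S7}
$$

If $z'\ne z$, then $\chi_{z'}$ contains a coordinate absent from $g_z$, so the expectation vanishes. If $z'=z$, the substitution $x\mapsto-x$ lets us take $\sigma=1$. Let $s$ be the sum of the last $q-2$ terms of $g_z$, an even integer. Averaging over the first two terms gives

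$$
\tfrac14\{(s+2)_+-2s_++(s-2)_+\}=\tfrac12\mathbf 1\{s=0\}.
$$

When $s=0$, the last $q-2$ terms have product $(-1)^{(q-2)/2}=1$. This proves the identity. The bound on $a_q$ follows from $\binom{2l}l4^{-l}\ge1/(2\sqrt l)$.

**Step 2: the MDPs.** Draw a uniform $z_0$ and independent uniform tables

$$
F_i=(f_i,\sigma_i):\{0,1\}^q\to\{0,1\}^q\times\{\pm1\},\qquad i\in[R].
$$

Set $z_i=f_i(z_{i-1})$, $s_i=\sigma_i(z_{i-1})$ and $s_0=1$. With $\gamma=1/(4q^{3/2}\sqrt M)$, the transition at step $R+1-i$ is

$$
\mathbb P(x'\mid x,a)=2^{-(d-1)}\Big\{1+a\gamma\sum_z\sigma_i(z)\,g_{f_i(z)}(x)\,\chi_z(x')\Big\}.
$$

Call $F_i$ *valid* if the coefficient of $a$ inside the braces has absolute value at most $1$ for all $x,x'$. For a valid table this is a probability kernel. For an invalid table, use the uniform kernel. Given $f_i$, Hoeffding's inequality bounds the failure probability at one pair $(x,x')$ by $2e^{-8q}$. Only $2^{4q}$ pairs matter and $R\le2^q$, so all tables are valid with probability at least $0.99$.

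All later transitions are uniform. The only reward occurs at step $R+1$ and is Bernoulli with mean $1/2+ag_{z_0}(x)/(2q)$. Each kernel has the form $2^{-(d-1)}\{1+a\langle x,u(x')\rangle\}$ with $\|u(x')\|_1\le1$. The MDP is therefore linear, with $\sum_x\|\mu_h^0(x)\|\le\sqrt{2d}$ and $\|\theta_h^0\|\le\sqrt d$.

When all tables are valid, there are constants $b_i$ such that

$$
Q_{R+1-i}^*(x,a)=b_i+a\delta_is_ig_{z_i}(x),\qquad\delta_i=\frac{(\gamma a_q)^i}{2q}. \tag{S8}
$$

This is immediate for $i=0$. If it holds for $i-1$, the corresponding value function is $b_{i-1}+\delta_{i-1}(s_{i-1}g_{z_{i-1}})_+$. By (S7), its integral against the kernel retains only the term $z=z_{i-1}$ of the sum, which gives (S8) for $i$. Moreover,

$$
\frac{\delta_R}2\ge\frac{(144q^4M)^{-R/2}}{4q}\ge\{CR^3B\log^7(2RB)\}^{-R/2}.
$$

**Step 3: the data.** Split the sites into two groups, each containing at least $K/3$ sites. The group containing site $k$ takes $a=1$ exactly at even steps. The other group takes $a=1$ exactly at odd steps. The state at a treated step is uniform, because it is initial or follows an untreated step. The pooled covariance is therefore at least $I/(6d)$.

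A group's data depend only on the objects $z_0,F_1,\dots,F_R$ at the steps where it treats. These objects alternate between the groups, and the group containing site $k$ does not hold $F_R$. Two players holding them can generate all the data and simulate the protocol.

**Step 4: the loss.** Fix the independent randomness used in the simulation. Since $B+Rq\le2RBq$, Lemma S2 shows that, given everything available to site $k$, the pair $(z_R,s_R)$ is within expected total variation distance $1/\sqrt{26}<1/5$ of uniform.

By (S8), the average loss from the first decision is

$$
\delta_R\,\mathbb E_x\big[(s_Rg_{z_R}(x))_+-\widehat\pi_1(1\mid x)s_Rg_{z_R}(x)\big].
$$

For a fixed policy and fixed $z_R$, the losses for the two signs add to $\delta_R\mathbb E|g_{z_R}|\ge\delta_R$. At least one sign therefore gives loss $\delta_R/2$ or more. With probability at least $1/2-1/5-0.01>1/4$, the tables are valid and this loss occurs. Averaging gives a fixed member of the family with the same property. ∎

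## S5 Proofs of Corollaries 1 and 2

For Corollary 1, take $d=\lceil CH^2\log(2n)\rceil$ and $K=\lceil C'H^{12}\log^5n\rceil$, with $C'$ large. By Theorem 2(i), the right side of (3) is below $1/12$ with probability at least $9/10$. A protocol satisfying (3) thus has suboptimality below $1/12$ with probability at least $4/5$. Theorem 2(ii) forces $B>cn/(KH)^2=cN/(K^3H^2)$. An extra polynomial factor in (3) is absorbed by increasing $K$ polynomially. The upper bound is Theorem 1.

For Corollary 2, Fact B gives $\Sigma_h\succeq(bN/2)I$ for all $h$ with probability at least $1-\xi$. Part (i) follows from Theorem 3 with $\lambda=bN/2$.

For part (ii), we may assume that $B\le N$, so that Theorem 4 applies. On its family, (3) gives suboptimality at most $2\alpha H\sqrt{12d/N}$ with probability at least $4/5$. Since $4/5+1/4>1$,

$$
\{CR^3B\log^7(2RB)\}^{-R/2}\le2\alpha H\sqrt{12d/N}.
$$

Rearranging proves the claim. ∎

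## S6 Technical Lemmas

We use three published results.

**Fact A** (Jin et al., 2021, Lemma 3.1). Let $V_h=\max_aQ_h(\cdot,a)$, $V_{H+1}=0$ and $\iota_h=\mathbb B_hV_{h+1}-Q_h$. The greedy policy $\widehat\pi$ satisfies $\operatorname{SubOpt}(\widehat\pi;x)\le\sum_h(\mathbb E_{\pi^*}\iota_h-\mathbb E_{\widehat\pi}\iota_h)$, with trajectories started at $x$.

**Fact B** (Tropp, 2012, Theorem 1.1). Let $X_i$ be independent positive semidefinite $d\times d$ matrices with $\|X_i\|_{\rm op}\le A$ and $\sum_i\mathbb EX_i\succeq\mu I$. Then $\sum_iX_i\succeq\mu I/2$ with probability at least $1-de^{-\mu/(8A)}$.

**Fact C** (Talagrand's inequality; Vershynin, 2018, Theorem 5.2.16). If $s$ is uniform on $\{\pm1\}^n$ and $F$ is convex and $A$-Lipschitz on $\mathbb R^n$, then $F(s)-\mathbb EF(s)$ has sub-Gaussian norm at most $CA$.

**Lemma S1 (A short message misses a hidden parity).** Let $D=(a_\tau,y_\tau,s_\tau)_{\tau\le n}$ have law $\mathsf U$, with $M\ge n^2$ and $0<\vartheta\le1/2$. For a fixed sign-valued function $g$, put

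$$
G_z=\sum_\tau g(a_\tau)s_\tau(-1)^{\langle y_\tau,z\rangle},\qquad L_z=(1-\vartheta^2)^{n/2}e^{\beta G_z},\qquad\beta=\operatorname{artanh}\vartheta .
$$

Suppose that $\mathbb E[L_z\mathbf 1\{\beta G_z>1\}]\le p_0$ for all $z$. If $T$ is a function of $D$ with at most $2^B$ values and $B\ge1$, then

$$
\frac1M\sum_z\mathbb E\big|\mathbb E[L_z\mid T]-1\big|\le C\vartheta\sqrt B+2p_0 .
$$

*Proof.* Let $\varphi(u)=e^u$ for $u\le1$ and $\varphi(u)=eu$ for $u>1$. This function is convex and $e$-Lipschitz. Put $\widetilde L_z=(1-\vartheta^2)^{n/2}\varphi(\beta G_z)$. Since $\mathbb E|L_z-\widetilde L_z|\le p_0$, replacing $L_z-1$ by $\widetilde L_z-\mathbb E\widetilde L_z$ costs at most $2p_0$.

For $I\subseteq\mathbb F_2^q$, let $F_I=\sum_{z\in I}(\widetilde L_z-\mathbb E\widetilde L_z)$. Condition on all $a_\tau$ and $y_\tau$. Each $G_z$ is still a sum of $n$ independent uniform signs, so $F_I$ is centered. It is also convex in $s$.

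Let $J$ be the largest multiplicity among the $y_\tau$. Parseval's identity gives

$$
\sum_z\{G_z(s)-G_z(s')\}^2=M\sum_y\Big\{\sum_{\tau:y_\tau=y}g(a_\tau)(s_\tau-s'_\tau)\Big\}^2\le MJ\|s-s'\|^2 .
$$

Thus $F_I$ is $e\beta M\sqrt J$-Lipschitz. Counting collisions gives $\mathbb EJ\le1+\binom n2/M\le2$.

For each value $t$ of $T$, let $I(t)=\{z:\mathbb E[\widetilde L_z\mid T=t]\ge\mathbb E\widetilde L_z\}$. These sets and their complements form a nonrandom family $\mathcal I$ of size at most $2^{B+1}$. By Fact C and the sub-Gaussian maximal inequality,

$$
\begin{aligned}
\sum_z\mathbb E\big|\mathbb E[\widetilde L_z\mid T]-\mathbb E\widetilde L_z\big|&=\mathbb E[F_{I(T)}-F_{I(T)^c}]\\
&\le2\,\mathbb E\max_{I\in\mathcal I}|F_I|\le C\beta M\sqrt B .
\end{aligned}
$$

Divide by $M$ and use $\beta\le2\vartheta$. ∎

The next lemma is the standard pointer-chasing argument, written for simultaneous messages.

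**Lemma S2 (Pointer chasing).** Let two players alternately hold the independent uniform objects $z_0,F_1,\dots,F_R$ of Section S4. Consider a deterministic protocol with $R$ simultaneous rounds and $B$ bits. Let $T_t$ consist of its first $t$ rounds together with $z_0,\dots,z_{t-1}$. Given $T_R$ and the input of the player not holding $F_R$, the law of $F_R(z_{R-1})$ has expected total variation distance at most $R\sqrt{(B+Rq)/(2M)}$ from uniform.

*Proof.* Regard $z_{t-1}$ as an extra message in round $t$ from the player who can compute it. Then $T_t$ is a protocol transcript, so the two inputs are independent given $T_t$. Let $\varepsilon_t$ be the expected distance from uniform of $F_t(z_{t-1})$ given $T_t$, and put $\varepsilon_0=0$. It suffices to bound $\varepsilon_R$.

Let $X$ be the input containing $F_t$, and let $Y$ be the other input. Let $W$ consist of $T_{t-1}$ and the round-$t$ message of the holder of $X$. Given $W$, the inputs are independent, and $Y$ has the same law as it has given $T_{t-1}$. The remainder of $T_t$, including $z_{t-1}$, is a function of $(Y,T_{t-1})$. Hence $X$ has the same law given $T_t$ as given $W$. Also, $z_{t-1}$ is within expected distance $\varepsilon_{t-1}$ of uniform given $W$.

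Write $\Delta(W,z)\in[0,1]$ for the distance from uniform of $F_t(z)$ given $W$. By Pinsker's and Jensen's inequalities,

$$
\begin{aligned}
\varepsilon_t=\mathbb E\Delta(W,z_{t-1})&\le\varepsilon_{t-1}+\frac1M\sum_z\mathbb E\Delta(W,z)\\
&\le\varepsilon_{t-1}+\Big\{\frac1{2M}\sum_zI(F_t(z);W)\Big\}^{1/2}.
\end{aligned}
$$

The entries of $F_t$ are independent, so the last sum is at most the entropy of $W$, which is at most $B+Rq$. Summing over $t$ completes the proof. ∎

**Lemma S3 (A sketch without sampled records).** A deterministic sketch satisfying (S6) can be posted with $O\{KHmd^2\log(2d|\mathcal S|)\}$ bits. Each message is a list of coordinates and pairs of functions in $\mathcal V$, selected using only the statistics $S_h^j(V)$.

*Proof.* We use multiplicative weights as in Hardt and Rothblum (2010). Fix $j$ and $h$, and let $\Omega=([d]\times\{\pm1\}\times\mathcal S)\cup\{\circ\}$. Define a distribution on $\Omega$ by

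$$
p(l,s,x)=\frac1{n_j\sqrt d}\sum_\tau(s\psi_{h,l}^{j,\tau})_+\mathbf 1\{x_{h+1}^{j,\tau}=x\},
$$

with the remaining mass at $\circ$. For any distribution $p'$, put $D_{p'}(f)_l=n_j\sqrt d\sum_{s,x}sf(x)p'(l,s,x)$. Then $D_p(V-V')=S_h^j(V)-S_h^j(V')$.

Start with uniform $p'$ and let $u=\sqrt{\zeta/m}$. Suppose that some $l$ and $f=V-V'$ satisfy

$$
D_p(f)_l-D_{p'}(f)_l>un_j\sqrt d\,\|f\|_\infty .
$$

Then append $(l,V,V')$ to the message and update $p'\propto p'e^{ug}$, where $g(l',s,x)=\mathbf 1\{l'=l\}sf(x)/\|f\|_\infty$ and $g(\circ)=0$. Repeat until no such triple remains.

By Hoeffding's lemma, each update reduces $\mathrm{KL}(p\,\|\,p')$ by at least $u^2/2$. There are therefore at most $2u^{-2}\log|\Omega|$ updates, each costing $O(d^2\zeta)$ bits. The receivers reconstruct $p'$ from the list. At termination, $\|D_p(f)-D_{p'}(f)\|\le udn_j\|f\|_\infty$ for every $f=V-V'$. Summing the maps $D_{p'}$ over sites gives (S6). ∎
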